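# Target Assignment for Car-Like Robots: Exact Optimal Distance, a Critical Turning Radius, and Hierarchical Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ robots with minimum turning radius $\rho\le1$ that must occupy $n$ targets in the unit square. Positions and initial headings are independent and uniform, arrival headings are free, and paths may leave the square. We show that the least total distance has expected order $\sqrt{n\log n}+(\rho n^2)^{1/3}$, and that its behavior changes at $\rho_c=(\log n)^{3/2}/\sqrt n$. For $\rho\ll\rho_c$, it is asymptotic to the straight-line optimum. For $\rho\gg\rho_c$, it is asymptotic to $\beta(3\rho n^2/5)^{1/3}$ for Reeds–Shepp robots and, if also $\rho\to0$, to $\beta(3\rho n^2)^{1/3}$ for Dubins robots. Here $\beta\approx1.05$ is the Mézard–Parisi constant of the mean field assignment problem in pseudo-dimension three. For Dubins robots with fixed $\rho$, the boundary adds a relative correction of order $\rho$, which we bound on both sides but do not determine.

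In the two cases governed by $\beta$, the optimal assignment is local. We give a two-level strategy with any $o((n/\rho)^{2/3})$ square communication regions whose approximation ratio tends to one. All but $o(n)$ robots learn, from their own region alone, the target that they have in the global optimum. This order for the number of regions is sharp.

## I. Introduction

This paper is about sending randomly placed robots to randomly placed targets, one robot per target, when the robots steer like cars. We ask how much total distance is unavoidable, and how much communication is needed to come close to it.

Yu, Chung, and Voulgaris [1] studied both questions for robots that can move in any direction; completion time was treated earlier in [2]. They tied exact optimality to a connected communication graph and showed that hierarchical strategies come within a constant factor. Their benchmark is the Euclidean matching length. It has order $\sqrt{n\log n}$ [3], and its leading constant on the torus was found recently [4]. They note that this benchmark is out of reach for robots that cannot follow straight paths, but do not pursue that case.

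The standard models of such robots are the Dubins car [5], which only drives forward, and the Reeds–Shepp car [6], which can also reverse. A shortest Dubins tour through $n$ random points has order $n^{2/3}$ [7], and orders of growth are known for more general vehicles [8]. We know of no earlier asymptotic formula for the corresponding assignment problem.

Our work also draws on the mean field assignment problem, in which all costs are independent. Mézard and Parisi [9] predicted its limit. Aldous [10] proved the prediction in pseudo-dimension one, and Wästlund [11] and Salez [12] in higher pseudo-dimensions. For Euclidean matching in a fixed dimension, this model serves as an approximation [13]. For cars it turns out to be exact. The points that a car can reach cheaply form a thin sliver, and slivers with different headings barely overlap. The graph of cheap robot–target pairs is therefore locally a tree, although it lies in the plane.

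We make three contributions, all for uniform positions and headings, free arrival headings, and $\rho\le1$. First, we prove that curvature adds at most $C(\rho n^2)^{1/3}$ to the expected optimal distance, for every $n$ (Theorem 7). The model of [1] thus gives the correct leading term when $\rho\ll\rho_c=(\log n)^{3/2}/\sqrt n$, and the wrong order when $\rho\gg\rho_c$.

Second, for $\rho\gg\rho_c$ we find the exact leading term for Reeds–Shepp robots, and for Dubins robots with $\rho\to0$ (Theorem 12). Where both formulas apply, a reverse gear saves a factor of exactly $5^{1/3}$. For Dubins robots with fixed $\rho$, we show that the boundary contributes at leading order.

Third, in the two cases with an exact leading term, every asymptotically optimal assignment agrees with the optimal one on all but $o(n)$ robots (Theorem 14). A hierarchical strategy finds such an assignment as soon as its regions are much wider than $(\rho/n)^{1/3}$ (Theorem 15).

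Tree structure by itself only yields partial assignments. The main technical step is to place the last robots cheaply, with no triangle inequality for the cost and no independent edges. For this we control the points left over by a greedy rule through the Efron–Stein inequality on a torus, a device used by Yang and Yu [14] for online Euclidean matching. Theorem 14 adapts an argument of Aldous [10]. The local computation in our strategy is belief propagation, which was analyzed for independent costs in [15].

Section II collects known results and Section III states the problem. Sections IV–VI develop the three contributions in turn, and Section VII discusses what remains open.

## II. Preliminaries

We write $Q=[0,1]^2$, and $f\ll g$ means $f/g\to0$. The letter $C$ denotes an absolute constant that may change from line to line. The turning radius $\rho$ and the number of regions $m$ may depend on $n$. Other parameters are fixed as $n\to\infty$ unless stated otherwise.

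### A. Euclidean Matching

For $S,T\subset Q$ with $|S|=|T|$, let $L(S,T)$ be the least Euclidean length of a perfect matching between them.

**Theorem 1 (Optimal Matching [3], [16]).** *For two independent uniform samples of size $n\ge2$, $L(S,T)=\Theta(\sqrt{n\log n})$, both in expectation and with probability $1-o(1)$.*

**Theorem 2 (Smoothing [16, Prop. 2]).** *Let $\Delta(\omega)=\sum_{x\in S}e^{i\omega\cdot x}-\sum_{y\in T}e^{i\omega\cdot y}$. For every $t>0$,*
$$L(S,T)\le\Big(\sum_{\omega\in\mathbb Z^2\setminus\{0\}}\frac{e^{-2t\|\omega\|^2}}{\|\omega\|^2}|\Delta(\omega)|^2\Big)^{1/2}+4|S|\sqrt t .$$

Suppose that a finite set $P$ is a function of at most $2n$ independent variables, and that resampling the $l$-th variable gives a set $P^{(l)}$ with $|P\triangle P^{(l)}|\le2$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\sum_{p\in P}g(p)\le\sum_l\mathbf E\sum_{p\in P\triangle P^{(l)}}|g(p)|^2 .\tag{1}$$
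The right side is at most $4n$ if $|g|\le1$.

### B. Matching with Penalties

Let $G$ be a finite bipartite graph with edge costs $s_e\in[0,\lambda)$. Let $\Phi(G)$ be the minimum, over matchings, of the total cost plus $\lambda/2$ for each unmatched vertex. Throughout the paper, ties are broken by infinitesimal cost increments that depend only on vertex labels. The minimizer $M(G)$ is then unique.

The value $f(G,v)=\Phi(G)-\Phi(G-v)$ lies in $[-\lambda/2,\lambda/2]$ and satisfies
$$f(G,v)=\min\Big\{\frac\lambda2,\ \min_{u\sim v}\big(s_{uv}-f(G-v,u)\big)\Big\}.\tag{2}$$

The set $M(G)\triangle M(G-v)$ is empty or a single path starting at $v$, since switching any other component would improve one of the two matchings. Hence *deleting a vertex changes the set of unmatched vertices by exactly one element*.

The dual program maximizes $\sum_v\pi(v)$ subject to $\pi\le\lambda/2$ and $\pi(u)+\pi(v)\le s_{uv}$. By Leonard's theorem [17], an optimal solution is obtained by taking $\pi=f(G,\cdot)$ on either side of $G$ and using complementary slackness on the other. We use the average of these two solutions:
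$$\pi(v)=\tfrac12\big(s_{uv}+f(G,v)-f(G,u)\big)\ \text{ if } uv\in M(G),\qquad \pi(v)=\tfrac\lambda2\ \text{ if $v$ is unmatched}.\tag{3}$$
Thus $\sum_v\pi(v)=\Phi(G)$, and each *reduced cost* $r(uv)=s_{uv}-\pi(u)-\pi(v)$ is nonnegative.

### C. The Mean Field Model

In the random rooted tree $\mathcal T_\lambda$, the costs from each vertex to its children form an independent Poisson process of intensity $3s^2\,ds$ on $[0,\lambda]$. This tree satisfies the mass transport principle [18]. By the Mecke formula, as seen from an edge at the root, it consists of two independent copies of $\mathcal T_\lambda$ joined by that edge.

Run (2) upward from depth $h$, starting once with all values $\lambda/2$ and once with all values $-\lambda/2$. Call the two results at the root $Z_h^-\le Z_h^+$. By monotonicity, any starting values in $[-\lambda/2,\lambda/2]$ give a result between them.

**Theorem 3 (Replica Symmetry [11], [12]).** *For each $\lambda$, $Z_h^-$ and $Z_h^+$ converge almost surely to a common limit $Z$. Let $Z'$ be an independent copy of $Z$, and put*
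$$\beta_\lambda=\int_0^\lambda3s^3\,\mathbf P(Z+Z'>s)\,ds,\qquad q_\lambda=1-\int_0^\lambda3s^2\,\mathbf P(Z+Z'>s)\,ds .$$
*As $\lambda\to\infty$, $q_\lambda\to0$ and $\beta_\lambda\to\beta\in(0,\infty)$. Here $\beta=-3\int_{\mathbb R}F\log F$, where $F:\mathbb R\to[0,1]$ is the unique solution of*
$$F(x)=\exp\Big(-3\int_0^\infty s^2F(s-x)\,ds\Big).$$

The last sentence uses [12], and the rest is from [11], where $\beta$ is the limiting cost per matched edge in pseudo-dimension three. Numerically, $\beta\approx1.05$ [13].

## III. Target Assignment for Car-Like Robots

### A. Problem Statement

Robot $i$ starts in the state $z_i=(x_i,\theta_i)$, uniform on $Q\times[0,2\pi)$. Target $y_j$ is uniform on $Q$. These $2n$ variables, which we call the *sample*, are independent. Robots and targets carry their indices as labels.

*Motion model.* A robot obeys $\dot x=u(\cos\theta,\sin\theta)$ and $|\dot\theta|\le|u|/\rho$, where $0<\rho\le1$. A *Dubins* robot has $u\in\{0,1\}$ and a *Reeds–Shepp* robot has $u\in\{0,\pm1\}$. Paths may leave $Q$, and collisions are ignored as in [1]. Let $c(z,y)$ be the length of a shortest admissible path from the state $z$ to the point $y$, with any final heading.

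*Communication and sensing model.* Section VI uses the region-based model of [1]. The square is divided into $m=b^2$ equal squares. Each robot knows the robots and targets in its own region. Whatever is not assigned within the regions is passed to an upper level.

**Problem 1.** *Determine the asymptotic value of*
$$D_n^*=\min_\sigma\sum_{i=1}^nc(z_i,y_{\sigma(i)}),$$
*where $\sigma$ ranges over permutations, and find a hierarchical strategy whose total distance $D_n$ satisfies $D_n/D_n^*\to1$.*

We write $L_n^*$ for the Euclidean optimum of the same sample. For equally large sets $S$ of robots and $T$ of targets, $D(S,T)$ is the optimum under the cost $c$. Set
$$a=\begin{cases}1/3&\text{(Dubins)},\\5/3&\text{(Reeds–Shepp)},\end{cases}\qquad\tau=\Big(\frac{\rho}{an}\Big)^{1/3},\qquad\rho_c=\frac{(\log n)^{3/2}}{\sqrt n}.$$

### B. Reachable Sets

Let $H_\theta(t)=\{v:c((0,\theta),v)\le t\}$, and let $A(t)$ be its area. These sets are well studied [7], [19]. We derive the facts that we need.

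**Lemma 4.**

*i) $\|x-y\|\le c((x,\theta),y)\le\|x-y\|+9\rho$. For Reeds–Shepp robots, also $c((x,\theta),y)\le\|x-y\|+C\sqrt{\rho\|x-y\|}$.*

*ii) $H_0(t)\subset[-t,t]\times[-t^2/(2\rho),\,t^2/(2\rho)]$.*

*iii) $A(t)=(a+o(1))\,t^3/\rho$ as $t/\rho\to0$.*

**Proof.** By scaling, take $\rho=1$. The target lies outside at least one of the two open turning discs. Following that circle until the robot faces the target, and then driving straight, costs at most $\|x-y\|+2\pi+2$. Part ii) holds because $|\theta(s)|\le s$ after length $s$.

For iii), write the endpoint as $(t\xi,t^2\zeta)$ and let $t\to0$. A Dubins path of length $l\le t$ has $t\xi=l+O(l^3)$ and $t^2|\zeta|\le l^2/2$. So, up to $o(1)$, it ends in the region $0\le\xi\le1$, $|\zeta|\le\xi^2/2$. Each point of this region is reached by an arc of constant curvature at most one and length $(1+o(1))t\xi$. The region has area $1/3$.

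For a Reeds–Shepp path, put $U(s)=\int_0^su$. Then $t\xi=U(l)+O(t^3)$, and integration by parts gives
$$t^2\zeta=\int_0^l\dot\theta(s)\,(U(l)-U(s))\,ds+O(t^4).$$
Since $|U(l)-U(s)|\le\min\{|U(l)|+s,\ t-s\}$, the endpoint lies, up to $o(1)$, in the region
$$|\xi|\le1,\qquad|\zeta|\le\tfrac12-\tfrac14(1-|\xi|)^2 .$$
This region has area $5/3$.

Conversely, reverse for length $\alpha t$ and then drive forward for length $(1-\alpha)t$, with $\theta(s)=\kappa s$. On $[0,2/3]\times[-1,1]$, the continuous map $(\alpha,\kappa)\mapsto(\xi,\zeta)$ converges uniformly to the injective map $(1-2\alpha,\ \kappa(1/2-\alpha^2))$. By the Brouwer degree, it eventually covers any given compact subset of the interior of the limiting image. That image contains the half $\xi\ge0$ of the region, and the other half follows by symmetry. This proves iii).

The limiting image also contains a neighborhood of the origin. So for small $t$, $H_0(t)$ contains the disc of radius $t^2/C$ about the origin. This gives the second bound in i) for small $\|x-y\|$, and the first bound implies it otherwise. $\square$

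### C. Periodic Costs

For the analysis, we identify opposite sides of $Q$ and use the cost
$$\bar c(z,y)=\min_{k\in\mathbb Z^2}c(z,y+k)\le\min\{c(z,y),10\}.$$
The *displacement* of a pair is $v=y+k-x$ for the minimizing $k$, with the lexicographically least $v$ taken in case of a tie. The pair *wraps* if $x+v\notin Q$. A pair that does not wrap has $c=\bar c$.

Let $\mathcal M$ be a set of pairs selected by a rule that commutes with translations of the torus. Given that a pair is selected and has displacement $v$, its robot is uniform on $Q$. The pair then wraps with probability at most $|v_1|+|v_2|$. Therefore
$$\mathbf E\,\#\{e\in\mathcal M:e\text{ wraps}\}\le2\,\mathbf E\sum_{e\in\mathcal M}\bar c(e).\tag{4}$$

## IV. Distance Guarantees for Arbitrary $\rho$

We first show that a cheap and nearly complete matching is enough to bound the cost of curvature.

**Lemma 5.** *Suppose that $|S|=|T|$ and that some partial matching between $S$ and $T$ has $c$-length $\Gamma$ and leaves $U$ vertices unmatched. Then $D(S,T)\le L(S,T)+2\Gamma+9\rho U$.*

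**Proof.** Let $S'$ and $T'$ be the unmatched sets. For every 1-Lipschitz function $g$, we have $\sum_{S'}g-\sum_{T'}g\le L(S,T)+\Gamma$. Kantorovich duality gives $L(S',T')\le L(S,T)+\Gamma$. Complete the partial matching by a Euclidean optimum between $S'$ and $T'$, and apply Lemma 4 i). $\square$

Let $P$ be a set consisting only of robots or only of targets, computed from a fixed part of the sample, its *inputs*. We call $P$ a *pool* if the rule commutes with translations of the torus, and resampling one input changes $P$ by at most two elements. A resampled element counts as a new element.

**Lemma 6.** *Let $P$ be a pool and $\mu=\mathbf E|P|$. Let $W$ consist of $\lceil\mu\rceil$ sample members of the other kind, with fixed labels, none of which is an input. Then there is a partial matching between $P$ and $W$ whose $c$-length $\Gamma$ and number $U$ of unmatched vertices satisfy*
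$$\mathbf E[\Gamma+\rho U]\le C\big((\rho n\mu)^{1/3}+\sqrt n\big).$$

**Proof.** Put $J=\max\{0,\lfloor\mu-\sqrt n/\rho\rfloor\}$. Let $J$ members $w_1,\dots,w_J$ of $W$ choose in turn. Each takes the remaining element of $P$ with the least $\bar c$, if any element remains. Let $P_j$ be what is left after $j$ turns.

A turn never increases the symmetric difference of two sets. Indeed, suppose that the chooser acts differently on them. The best element that it takes is then absent from the other set. Removing that element lowers the difference by one, and the other removal raises it by at most one. Resampling a chooser changes the remaining set by at most two elements at that turn. It follows that every $P_j$ is a pool.

For $0<t\le10$, there are sets $B_\theta(t)\subset H_\theta(t)$, lying within distance less than $1/2$ of the origin, whose area $A_B(t)$ does not depend on $\theta$ and satisfies
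$$A_B(t)\ge C^{-1}\min\{t^3/\rho,\ t^2\}.$$
By Lemma 4, we may take $H_\theta(\min\{t,\gamma_0\rho\})$ for $t\le18\rho$, with $\gamma_0$ a small absolute constant, and the disc of radius $t/21$ for $t>18\rho$.

Let $g_w(p)$ indicate that the pair formed by $w$ and $p$ satisfies $y-x\in B_\theta(t)+\mathbb Z^2$. For fixed $p$, the average of $g_w(p)$ over the position of $w$ is $A_B(t)$. Translation invariance therefore gives, for every fixed $w$,
$$\mathbf E\sum_{p\in P_j}g_w(p)=A_B(t)\,\mathbf E|P_j|\ge A_B(t)(\mu-j).$$
By (1), the variance of this sum, averaged over uniform $w$, is at most $4nA_B(t)$. Since $w_{j+1}$ is independent of $P_j$, Chebyshev's inequality yields
$$\mathbf P\big(\text{no element of $P_j$ has $\bar c\le t$ with $w_{j+1}$}\big)\le\frac{Cn}{(\mu-j)^2}\Big(\frac\rho{t^3}+\frac1{t^2}\Big).$$
Integrate the smaller of this bound and one over $t$. The expected $\bar c$-cost of turn $j+1$ is at most
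$$C\Big(\frac{\rho n}{(\mu-j)^2}\Big)^{1/3}+\frac{C\sqrt n}{\mu-j}\le C\Big(\frac{\rho n}{(\mu-j)^2}\Big)^{1/3},$$
where we used $\mu-j\ge\sqrt n/\rho$. The sum over $j<J$ is at most $C(\rho n\mu)^{1/3}$.

Finally, discard the pairs that wrap. The others have $c=\bar c$, which bounds $\mathbf E\Gamma$. Also,
$$U=(\lceil\mu\rceil-J)+\big||P|-J\big|+2\,\#\{\text{discarded pairs}\}.$$
We have $\mu-J\le\sqrt n/\rho+1$, and $\operatorname{Var}|P|\le4n$ by (1). These facts, (4), and $\rho\le1$ give the bound on $\rho\,\mathbf EU$. $\square$

**Theorem 7.** *For both kinds of robot, all $n\ge2$, and all $0<\rho\le1$,*
$$0\le\mathbf E[D_n^*-L_n^*]\le C(\rho n^2)^{1/3},\qquad\mathbf ED_n^*=\Theta\big(\sqrt{n\log n}+(\rho n^2)^{1/3}\big).$$
*If $\rho\ll\rho_c$, then $D_n^*/L_n^*\to1$ in probability.*

**Proof.** Lemma 4 i) gives $0\le D_n^*-L_n^*\le9\rho n$, which suffices for the first claim when $\rho\le n^{-1/2}$. Otherwise $\sqrt n\le(\rho n^2)^{1/3}$, and we apply Lemmas 5 and 6 with all targets as the pool and all robots as $W$.

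By Lemma 4 ii), $A(t)\le2t^3/\rho$. So with probability at least $1/2$, a given robot has no target within cost $(\rho/(4n))^{1/3}$. Together with Theorem 1, this proves the second claim. The last claim follows from Theorem 1 and Markov's inequality, since $(\rho_cn^2)^{1/3}=\sqrt{n\log n}$. $\square$

## V. The Exact Optimal Distance for $\rho\gg\rho_c$

From now on $\rho\gg\rho_c$. Then $\tau\ll\rho$ and $\sqrt{n\log n}\ll n\tau$.

Fix $\lambda>0$. For $n/2\le N\le n$, put $\tau_N=(\rho/(aN))^{1/3}$ and $s=\bar c/\tau_N$. Let $G$ be the graph on the first $N$ robots and the first $N$ targets whose edges are the pairs with $s<\lambda$, and let $M=M(G)$. The *$h$-neighborhood* of a vertex is the subgraph induced by the vertices within $h$ steps of it.

### A. Local Structure

**Lemma 8.** *For fixed $h$, the $h$-neighborhood of a given vertex, with its costs, converges in distribution to the first $h$ generations of $\mathcal T_\lambda$. Its number of vertices has a bounded second moment.*

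**Proof.** By Lemma 4 iii), $NA(s\tau_N)\to s^3$. Put $p=A(\lambda\tau_N)$. A given tree on $k$ labeled vertices, consistent with the bipartition, is present with probability $p^{k-1}$, even conditionally on all headings. To see this, integrate out the positions of its leaves one at a time. Any two vertices of the neighborhood lie in a subtree through the root with at most $2h$ edges. Counting these subtrees gives the moment bound.

By Lemma 4 ii), the neighbors of a robot lie in a strip of width $d=(\lambda\tau_N)^2/\rho$. For large $n$, a uniform target is therefore adjacent to two given robots with probability at most $\min\{p,\ d^2/|\sin(\theta-\theta')|\}$. Since $d^2/p=O(\tau/\rho)\to0$,
$$\varepsilon_n:=\mathbf E\min\Big\{1,\frac{d^2}{p\,|\sin(\theta-\theta')|}\Big\}\to0 .$$

Now consider a given connected graph on $k$ labeled vertices that contains a cycle. Pass to a connected spanning subgraph with exactly one cycle, and condition on the headings. Integrate out the trees attached to the cycle, then one target on the cycle, and then the remaining path. We obtain
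$$\mathbf P(\text{the graph is present})\le\varepsilon_np^{k-1}.\tag{5}$$
Summing over labels shows that the neighborhood is a tree with probability $1-O(\varepsilon_n)$.

For a vertex $v$, let $R(v)$ be the set of states of the opposite kind that would be adjacent to it. This set has uniform measure $|R(v)|=p$. Applying (5) with one extra independent vertex gives
$$\mathbf E\sum_{v\ne v'}N\,|R(v)\cap R(v')|=O(\varepsilon_n),\tag{6}$$
where the sum is over vertices of the same kind in the neighborhood.

Explore the neighborhood breadth first. When $v$ is processed, the undiscovered vertices of the opposite kind are conditionally independent and uniform outside the sets $R(v')$ already examined. The number of discovered vertices is bounded in probability. So those sets have total measure $o(1)$, and $(1-o(1))N$ candidates remain. By (6), those sets remove measure $o(1/N)$ from $R(v)$, in probability. Hence, conditionally on the past, the costs from $v$ to its new neighbors converge to a Poisson process with mean $s^3$ on $[0,s]$. This is the law of $\mathcal T_\lambda$. $\square$

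Let $u$ be a robot whose $(h+1)$-neighborhood is a tree, and let $e=uv$ be an edge. Removing $e$ splits that tree in two. Run (2) from depth $h$ in each part with the extreme starting values, obtaining intervals $[Z_u^-,Z_u^+]$ and $[Z_v^-,Z_v^+]$. Call $e$ *certified* if $s_e<Z_u^-+Z_v^-$. Let $M_h$ be the set of certified edges.

**Lemma 9.**

*i) $M_h\subset M$, and $\lim_{h\to\infty}\limsup_n\mathbf E|M\setminus M_h|/N=0$.*

*ii) If $\phi$ is a function of a robot–target pair with $|\phi|\le1$, then $\operatorname{Var}\sum_{e\in M_h}\phi(e)=O(N)$, with a constant depending only on $\lambda$ and $h$.*

*iii) $|M|/N\to1-q_\lambda$ and $\frac1N\sum_{e\in M}s_e\to\beta_\lambda$ in $L^1$.*

**Proof.** The best matching that uses $e=uv$ has penalized cost $s_e+\Phi(G-u-v)$. The best one that avoids $e$ has penalized cost
$$\Phi(G-e)=\Phi(G-u-v)+f(G-e,u)+f(G-u,v).$$
When the neighborhood is a tree, (2) places the last two terms in the two intervals above. Thus certified edges are in $M$, and edges with $s_e>Z_u^++Z_v^+$ are not.

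In $\mathcal T_\lambda$, the cost of an edge has a density and is independent of its two intervals, so ties have probability zero. By Lemma 8 and the Mecke formula, the probability that a given robot has an edge in $M\setminus M_h$ is at most $6\lambda^2\,\mathbf E[Z_h^+-Z_h^-]+o(1)$. Theorem 3 now gives i).

Resampling a vertex affects only the terms of robots within $h+1$ steps of it in the old or the new graph. So ii) follows from the Efron–Stein inequality and the moment bound in Lemma 8.

The expected cost of the certified edge at a robot, taken as zero if there is none, tends to $\int_0^\lambda3s^3\,\mathbf P(Z_h^-+Z_h'^-\!>s)\,ds$. This tends to $\beta_\lambda$ as $h\to\infty$. With i) and ii), we obtain the second limit in iii). The first is proved in the same way. $\square$

**Remark.** The same two-sided bounds apply to each value $f(G,v)$ and each indicator $\mathbf 1\{e\in M\}$ in a bounded neighborhood. Lemma 8 therefore holds jointly with these marks, and hence with the potentials (3). On $\mathcal T_\lambda$, the marks are given by the limits of the recursion (2).

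### B. From a Partial Matching to an Assignment

Two repairs are needed. Some edges of $M$ wrap, and some vertices are unmatched.

**Lemma 10.** *Let $S_w$ and $T_w$ be the robots and targets in the wrapping edges of $M$. Then $\mathbf ED(S_w,T_w)=o(n\tau)$ for Reeds–Shepp robots, and $\mathbf ED(S_w,T_w)\le(18\rho\beta_\lambda+o(1))\,n\tau$ for Dubins robots.*

**Proof.** Since $N\tau_N\le n\tau$, (4) and Lemma 9 give $\mathbf E|S_w|\le(2\beta_\lambda+o(1))n\tau$.

Divide $Q$ into $K^2$ equal squares. For one of them, $B$, let
$$\phi_B(e)=\mathbf 1\{e\text{ wraps}\}\big(\mathbf 1\{x_e\in B\}-\mathbf 1\{y_e\in B\}\big).$$
The law of $M_h$ is invariant under translations and under the half-turn of the torus. The intensity of its robot positions and displacements is thus $dx\,\nu(dv)$, with $\nu$ symmetric under $v\mapsto-v$. It follows that
$$\mathbf E\sum_{e\in M_h}\phi_B(e)=\int\big(|\{x\in B:x+v\notin Q\}|-|\{y\in B:y-v\notin Q\}|\big)\,\nu(dv)=0 .$$
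By Lemma 9 ii), the expected absolute value of this sum is $O(\sqrt n)=o(n\tau)$. By (4), the expected number of wrapping edges in $M\setminus M_h$ is at most $2\lambda\tau_N\mathbf E|M\setminus M_h|$. Letting $h\to\infty$, we get
$$\mathbf E\,\big||S_w\cap B|-|T_w\cap B|\big|=o(n\tau).$$

Match within the small squares as far as possible, and match the rest arbitrarily. This gives $\mathbf EL(S_w,T_w)\le\sqrt2\,\mathbf E|S_w|/K+o(n\tau)$. As $K$ is arbitrary, $\mathbf EL(S_w,T_w)=o(n\tau)$.

By Lemma 4 i), $D(S_w,T_w)$ exceeds $L(S_w,T_w)$ by at most $9\rho|S_w|$. For Reeds–Shepp robots, the excess is also at most $C\sqrt{|S_w|\,L(S_w,T_w)}$, whose expectation is $o(n\tau)$ by the Cauchy–Schwarz inequality. $\square$

**Lemma 11.** *Fix $0<\eta<1/2$ and $\lambda$ with $q_\lambda<\eta$, and let $N=n-\lceil\eta n\rceil$. There is an assignment of all $n$ robots that contains every non-wrapping edge of $M$ and has expected length at most*
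$$\big(\beta_\lambda+C\eta^{1/3}+o(1)\big)\,n\tau+\mathbf ED(S_w,T_w).$$

**Proof.** Let $S$ and $T$ be all robots and targets not covered by $M$. They include the *reserve*, which consists of those with labels above $N$. By Lemma 9 iii), it suffices to show that $\mathbf ED(S,T)\le(C\eta^{1/3}+o(1))n\tau$.

By Section II-B, resampling one member of the sample changes $S\cup T$ by at most two elements. Both $S$ and $T$ have uniform intensity on $Q$, and $|S|=|T|$. So each $\Delta(\omega)$ in Theorem 2 has mean zero and, by (1), variance at most $4n$. Taking $t=1/n$ gives
$$\mathbf EL(S,T)\le C\sqrt{n\log n}=o(n\tau).$$

The unmatched targets of $G$ form a pool, and so do its unmatched robots. Their common mean size $\mu$ satisfies $\lceil\mu\rceil\le\lceil\eta n\rceil$ for large $n$. Apply Lemma 6 three times:

1. Match the unmatched targets of $G$ with $\lceil\mu\rceil$ reserve robots.
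2. Match the unmatched robots of $G$ with $\lceil\mu\rceil$ reserve targets.
3. Match the other reserve targets, which form a pool, with the other reserve robots.

These three groups partition $S\cup T$. Together they give a partial matching with $\mathbf E[\Gamma+\rho U]\le(C\eta^{1/3}+o(1))n\tau$. Lemma 5 completes the proof. $\square$

### C. The Limit

**Theorem 12.** *Let $\rho_c\ll\rho\le1$.*

*i) For Reeds–Shepp robots,*
$$\frac{D_n^*}{(\rho n^2)^{1/3}}\to\Big(\frac35\Big)^{1/3}\beta\quad\text{in }L^1 .$$

*ii) For Dubins robots with $\rho\to0$,*
$$\frac{D_n^*}{(\rho n^2)^{1/3}}\to3^{1/3}\beta\quad\text{in }L^1 .$$

*iii) For Dubins robots with fixed $\rho$,*
$$\beta+\frac\rho{66}\le\liminf_n\frac{\mathbf ED_n^*}{(3\rho n^2)^{1/3}}\le\limsup_n\frac{\mathbf ED_n^*}{(3\rho n^2)^{1/3}}\le\beta(1+18\rho).$$

**Proof.** In Lemmas 10 and 11, let $n\to\infty$, then $\lambda\to\infty$, and then $\eta\to0$. This gives $\limsup\mathbf ED_n^*/(n\tau)\le\beta$ in cases i) and ii), and the upper bound in iii).

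For the lower bounds, take $N=n$. Dropping the pairs with $s\ge\lambda$ from an assignment leaves a matching of $G$ whose penalized cost is the sum of $\min\{s,\lambda\}$ over all pairs of the assignment. Hence
$$D_n^*\ge\tau\sum_{e\in M}s_e+\sum_{i=1}^n\Big(\min_jc(z_i,y_j)-\lambda\tau\Big)_+ .\tag{7}$$
By Lemma 9 iii), and since $\lambda$ is arbitrary, $\mathbf E(\beta-D_n^*/(n\tau))_+\to0$. Together with the upper bound on the mean, this proves i) and ii).

For iii), consider a Dubins robot within distance $\tau/2$ of the right side of $Q$, with heading within $\pi/6$ of the outward normal. Along any path of length at most $\rho/2$, its first coordinate grows at rate at least $1/2$. So no point of $Q$ has cost in $(\tau,\rho/2]$ for this robot. With probability at least $(1-A(\tau))^n\to1/e$, no target has cost at most $\tau$ either. The last sum in (7) therefore has expectation at least
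$$(1-o(1))\,n\cdot\frac\tau2\cdot\frac16\cdot\frac1e\cdot\frac\rho2 .$$
Since $24e<66$, the claim follows. $\square$

**Remark.** On the torus, wrapping edges need no repair, so the limit in ii) holds there for fixed $\rho$ as well. The excess in iii) is due to the boundary.

## VI. Asymptotically Optimal Hierarchical Strategies

Throughout this section, we assume case i) or case ii) of Theorem 12.

### A. Near Optimal Assignments Are Nearly Identical

An *alternating path* of order $\ell$ is a path $v_0v_1\cdots v_{2\ell-1}$ whose edges $v_{2j}v_{2j+1}$ are matched. Let $\mathcal A(\ell,\gamma)$ be the event that the root starts such a path with all reduced costs at most $\gamma$.

**Lemma 13.** *In $\mathcal T_\lambda$, for $\ell\ge4$ and $0<\gamma\le1$,*
$$\mathbf P(\mathcal A(\ell,\gamma))\le C(\ell^{-1/3}+\ell\gamma),$$
*where $C$ does not depend on $\lambda$.*

**Proof.** Each neighbor $u$ offers a vertex $v$ the *option* $s_{uv}-Z_{u\setminus v}$, where $Z_{u\setminus v}$ is the limiting value at $u$ when $v$ is deleted. Add two further options equal to $\lambda/2$, and let $o_1(v)\le o_2(v)$ be the two smallest options. An edge $uv$ is matched exactly when $s_{uv}<Z_{u\setminus v}+Z_{v\setminus u}$, that is, when it provides the best option at both ends. Formula (3) becomes $\pi=(o_1+o_2)/2$.

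*Uniform tails.* The options offered by the children of a vertex form a Poisson process. For $x\le\lambda/2$, the mean number below $x$ is $\Lambda(x)=\mathbf E(x+Z)_+^3$, so $\mathbf P(Z\ge x)=e^{-\Lambda(x)}$. Put $p_0=\mathbf P(Z\ge0)$. For $x\ge0$ we have $\Lambda(x)\ge\Lambda(0)+p_0x^3$. Hence
$$\Lambda(0)=\mathbf EZ_+^3\le\int_0^\infty3x^2p_0e^{-p_0x^3}dx=1,\qquad p_0\ge1/e .$$
Thus $\Lambda(x)\ge x^3/e$ for $x\ge0$. The positive parts of $o_1$ and $o_2$ at the root therefore have second moments bounded uniformly in $\lambda$.

*Paths of zero reduced cost.* Define the *gap* $g(v)=o_2(v)-o_1(v)$. On a matched edge,
$$s_{uv}=o_1(u)+o_2(v)=o_2(u)+o_1(v).\tag{8}$$
On an unmatched edge,
$$2r(uv)=\big(s_{uv}-o_1(u)-o_2(v)\big)+\big(s_{uv}-o_2(u)-o_1(v)\big),\tag{9}$$
and both terms are nonnegative. If $r(uv)=0$, then (8) holds again, and the edge provides the second best option at both ends.

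Call an alternating path *tight* if its reduced costs vanish. By (8), the gap has a constant value $g$ along it. Almost surely, a tight path from the root always moves to the child with the best option, so there is at most one of each order.

On each matched edge of a tight path, $o_1(u)+o_1(v)=s_{uv}-g\ge-g$. So at least $\ell/2$ of its even vertices, or at least $\ell/2$ of its odd vertices, have $o_1\ge-g/2$. Reversing the path exchanges these two cases. By mass transport, they are equally likely, and we bound the first.

Follow best children from the root, and let $Z_{(i)}$ be the value of the subtree at the $i$-th vertex. Condition on these values and on the gap $g$ at the root. For $i\ge1$, the options of the other children of the $i$-th vertex form independent Poisson processes, restricted to values above $Z_{(i)}$. Tightness requires, for $1\le j<\ell$, that $o_1(v_{2j})=Z_{(2j)}$, that $Z_{(2j)}+g\le\lambda/2$, and that none of these options lies in $[Z_{(2j)},Z_{(2j)}+g)$. For $x\ge-g/2$,
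$$\Lambda(x+g)-\Lambda(x)\ge p_0(g/2)^3\ge g^3/(8e).$$
The conditional probability of the first case is therefore at most $\exp(-(\ell/2-1)g^3/(8e))$.

The gap on a matched edge is $Z_{u\setminus v}+Z_{v\setminus u}-s_{uv}$. By the Mecke formula,
$$\mathbf P(\text{the root is matched and }g\le t)\le3t\,\mathbf E(Z+Z')_+^2\le Ct .$$
Integrating over $g$, we find that a tight path of order $\ell$ starts at the root with probability at most $C\ell^{-1/3}$.

*Small positive reduced costs.* Given an edge of cost $s$, let $\alpha_1\le\alpha_2$ and $\alpha_1'\le\alpha_2'$ be the two best options at its ends when the edge is removed. By (9),
$$2r=(s-\alpha_1-\alpha_2')_++(s-\alpha_2-\alpha_1')_+ .$$
So $0<r\le\gamma$ confines $s$ to an interval of length $2\gamma$ starting at $\min\{\alpha_1+\alpha_2',\alpha_2+\alpha_1'\}$. By the Mecke formula and the uniform tails, the root has such an edge with probability at most $C\gamma$.

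If $\mathcal A(\ell,\gamma)$ holds through a path that is not tight, then a tight path of smaller order leads from the root to a vertex with such an edge. Each vertex is reached in this way from at most $\ell$ starting points. By mass transport, this case has probability at most $C\ell\gamma$. $\square$

**Theorem 14.** *In cases i) and ii) of Theorem 12, let $\sigma_n$ be any assignment, depending arbitrarily on the sample, whose length divided by $D_n^*$ tends to one in probability. Then the fraction of robots on which $\sigma_n$ differs from the optimal assignment tends to zero in probability.*

**Proof.** Take $N=n$, and compare $\sigma_n$ with $M$. Extend $r$ to all robot–target pairs. It remains nonnegative, because $\pi\le\lambda/2$. By Theorem 12 and Lemma 9 iii), in probability,
$$\sum_{e\in\sigma_n}r(e)=\sum_{e\in\sigma_n}s_e-\Phi(G)\le(\beta-\beta_\lambda+o(1))\,n .$$
Call a pair of $\sigma_n$ *exceptional* if $s\ge\lambda$ or $r>\gamma$. There are at most $(\beta/\lambda+|\beta-\beta_\lambda|/\gamma+o(1))n$ such pairs.

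Start from a robot on which $\sigma_n$ and $M$ differ, and follow $M$ and $\sigma_n$ alternately, for up to $2\ell-1$ steps. One of three things happens:

1. The walk meets an exceptional pair or a robot unmatched in $M$. Each such obstacle stops at most $\ell$ walks.
2. The walk closes a cycle of $G$. By Lemma 8, this happens for $o(n)$ robots in expectation.
3. The starting robot satisfies $\mathcal A(\ell,\gamma)$. This is a closed condition on its marked neighborhood, so Lemma 13 bounds its limiting probability, by the remark after Lemma 9.

The expected fraction of robots on which $\sigma_n$ and $M$ differ is thus at most
$$\ell\Big(q_\lambda+\frac\beta\lambda+\frac{|\beta-\beta_\lambda|}\gamma\Big)+C(\ell^{-1/3}+\ell\gamma)+o(1).$$
This can be made arbitrarily small by choosing $\ell$, then $\gamma$, and then $\lambda$. The same bound applies to the optimal assignment, and the theorem follows. $\square$

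### B. A Two-Level Strategy

Unlike the hierarchical strategy of [1], the following strategy does not match as many robots as possible in each region. It commits only to certified pairs and holds back a small reserve.

> **Strategy 1: Certified Local Assignment**
>
> *Initial condition:* $n$, $\rho$, $m$, and parameters $\eta,\lambda,h$, with $N=n-\lceil\eta n\rceil$.
>
> *Outcome:* an assignment of all robots to targets.
>
> 1. Robots and targets with labels above $N$ take no part at the lower level.
> 2. Each other robot that is farther than $(h+1)\lambda\tau_N$ from the boundary of its region builds its $(h+1)$-neighborhood in $G$. If it has a certified edge, it drives to that target.
> 3. The upper level assigns the remaining robots to the remaining targets optimally.

Every edge of $G$ spans a distance less than $\lambda\tau_N$, so step 2 uses only information from the robot's own region. No two robots claim the same target, because all certified edges belong to the matching $M$.

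**Theorem 15.** *Assume case i) or case ii) of Theorem 12.*

*i) If $m\ll(n/\rho)^{2/3}$, the parameters of Strategy 1 can be chosen as functions of $n$ so that $D_n/D_n^*\to1$ in probability. Moreover, the fraction of robots that are assigned in step 2 and receive their target from the optimal assignment tends to one in probability.*

*ii) If $m\gg(n/\rho)^{2/3}$, then for all fixed $\delta,K>0$, with probability tending to one, every assignment that sends at least $\delta n$ robots to targets in their own regions has length greater than $KD_n^*$.*

**Proof.** The hypothesis of i) says that $b\tau\to0$. First fix the parameters, with $q_\lambda<\eta<1/2$. The pairs chosen in step 2 are non-wrapping edges of $M$. The assignment in Lemma 11 contains all of them, and step 3 does at least as well. By Lemma 10,
$$\mathbf ED_n\le(\beta_\lambda+C\eta^{1/3}+o(1))\,n\tau .$$
The expected fraction of robots passed to the upper level is at most
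$$\eta+q_\lambda+\frac{\mathbf E|M\setminus M_h|}n+4b(h+1)\lambda\tau_N+o(1).$$
By Lemma 9 and a diagonal argument, we can let $\eta\to0$ and $\lambda,h\to\infty$ so that this fraction tends to zero and $\mathbf ED_n\le(\beta+o(1))n\tau$. Since $D_n\ge D_n^*$, Theorem 12 gives $D_n/D_n^*\to1$ in probability. Theorem 14 gives the rest of i).

In ii), $b\tau\to\infty$. Fix $R>0$. By Lemma 4 ii), a robot has a target of cost at most $R\tau$ in its own region with probability at most
$$n\cdot\frac{\sqrt2}b\cdot\frac{(R\tau)^2}\rho=\frac{\sqrt2R^2}{ab\tau}\to0 .$$
With probability tending to one, every assignment of the stated kind therefore has length at least $\delta Rn\tau/2$. Since $R$ is arbitrary and $D_n^*/(n\tau)\to\beta$, the claim follows. $\square$

**Remark.** The necessary condition in [1] concerns finding the optimal target of every robot, and it involves the whole network. Theorem 15 shows that, for cars, giving up $o(n)$ robots reduces the required range of information to any diverging multiple of the typical trip length $\tau$.

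## VII. Conclusion and Discussions

For uniformly placed car-like robots, the straight-line model gives the leading term of the optimal distance when the turning radius is well below $(\log n)^{3/2}/\sqrt n$. Well above this radius, and apart from the boundary effect for Dubins robots, the problem has the exact mean field limit and an optimal solution that is almost entirely local. We close with three questions that the paper does not settle.

*Dubins robots with a fixed turning radius.* Theorem 12 iii) identifies the order of the boundary correction but does not prove that a limit exists. Robots that are forced out of the square return at distant points, so we expect the limit to depend on the shape of the workspace. Theorems 14 and 15 do not cover this case.

*The critical window.* When $\rho$ is a constant multiple of $\rho_c$, Theorem 7 gives only the order $\sqrt{n\log n}$. An exact constant would have to combine the mean field description with the large-scale transport analyzed in [4].

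*Other distributions and terminal conditions.* Lemma 6 relies on translation invariance, and Lemma 8 relies on varied initial headings and free arrival headings. Non-uniform positions, aligned initial headings, and prescribed arrival headings each require further arguments.
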